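\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\avg}{avg}

\title{A Stochastic Heat Equation That Finds Cheeger Cuts\\ in Every Hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Cheeger cut of a hypergraph $G$ is a vertex set of conductance $O(\sqrt{\phi_G})$, where $\phi_G$ is the optimum.
Ikeda, Miyauchi, Takai, and Yoshida showed that the heat equation of the hypergraph Laplacian finds one, provided that its trajectory satisfies a spectral hypothesis.
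We show that a random start is no substitute for that hypothesis.
There are regular hypergraphs of rank three on $n$ vertices with $\phi_G\le n^{-1/4}$ on which, for all Gaussian initial vectors outside a set of probability $e^{-\Omega(\sqrt n)}$, every sweep set at every time has conductance $\Omega(1/\log n)$.

Our main result is a heat equation that needs no hypothesis.
We measure temperature differences inside a hyperedge by a weighted $\ell_4$ norm in place of the $\ell_\infty$ norm, and we add white noise.
In every hypergraph, whatever the sizes of its hyperedges, this equation reaches a Cheeger cut in time polynomial in $n$ and $1/\phi_G$.
Moreover, every local minimum of its Rayleigh quotient gives a Cheeger cut.
With another exponent, the equation finds a vector whose Rayleigh quotient for the original Laplacian is $O(\lambda_G\log(4/\lambda_G))$, where $\lambda_G$ is the second eigenvalue.
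\end{abstract}

\section{Introduction}

Diffusion is one of the simplest ways to find a cluster in a network: let heat spread for a while, sort the vertices by temperature, and cut the sorted list at the best place.
On graphs this procedure attains the guarantee of Cheeger's inequality~\cite{Alon,AM}; see~\cite{Chung} for an analysis through the heat kernel.
This paper is about the same procedure on hypergraphs.

Let $G=(V,E,w)$ be a connected hypergraph with $n\ge2$ vertices, positive weights, and rank $r=\max_e|e|$.
Write $d(v)=\sum_{e\ni v}w(e)$ and $\vol(S)=\sum_{v\in S}d(v)$, and let $\partial S$ be the set of hyperedges meeting both $S$ and $V\setminus S$.
The \emph{conductances} of $S$ and of $G$ are
\[
\phi_G(S)=\frac{w(\partial S)}{\min\{\vol(S),\vol(V\setminus S)\}},\qquad
\phi_G=\min_{\emptyset\subsetneq S\subsetneq V}\phi_G(S).
\]
A \emph{Cheeger cut} is a set of conductance $O(\sqrt{\phi_G})$.
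All implied constants in this paper are absolute.
Under the small set expansion hypothesis, no polynomial-time algorithm has a better dependence on $\phi_G$, even for graphs~\cite{RST}.

We think of $x\in\RR^V$ as a vector of temperatures.
Its \emph{sweep sets} are the nonempty proper sets $\{v\mid x(v)\ge\tau\}$ and their complements, and $\kappa(x)$ denotes their least conductance.
We use the inner product $\langle x,y\rangle=\sum_vd(v)x(v)y(v)$ for norms and gradients, and we put $\cX=\{x\mid\langle x,\1\rangle=0\}$.
The usual normalized Laplacian of $G$~\cite{Louis,CLTZ,Yoshida} is the subdifferential $\cL_\infty$ of
\[
Q_\infty(x)=\frac12\sum_{e\in E}w(e)f_e(x)^2,\qquad f_e(x)=\max_{v\in e}x(v)-\min_{v\in e}x(v).
\]
We call it the \emph{max--min Laplacian}.
Its second eigenvalue is $\lambda_G=\min_{0\ne x\in\cX}2Q_\infty(x)/\|x\|^2$.
Sweeping a minimizer gives a Cheeger cut, but the known algorithm for $\lambda_G$ solves a semidefinite program and loses a factor $O(\log r)$~\cite{CLTZ}.

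Ikeda, Miyauchi, Takai, and Yoshida~\cite{IMTY} proposed to bypass $\lambda_G$ by sweeping the solution of
\begin{equation}
\frac{dx_t}{dt}\in-\cL_\infty(x_t).\tag{$\mathrm{HE}_\infty$}\label{eq:hard}
\end{equation}
(They write it for the amounts of heat $d(v)x_t(v)$.)
They proved that the solution exists and is unique.
Their guarantee requires the solution not to be orthogonal to the second eigenvector of a graph that is itself built from the solution.
This leaves open the question behind their work: \emph{is there a heat equation that finds a Cheeger cut in every hypergraph, starting with no information about where the cut is?}

We give such an equation.
For an even integer $p\ge2$ and \emph{conductivities} $\theta_e\in(0,1]$, let
\begin{equation}\label{eq:energy}
Q(x)=\frac12\sum_{e\in E}w(e)\theta_ef_{e,p}(x)^2,\qquad
f_{e,p}(x)=\Bigg(\frac1{|e|}\sum_{\{u,v\}\subseteq e}\big(x(u)-x(v)\big)^p\Bigg)^{1/p}.
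\end{equation}
We call $\cL=\nabla Q$ the \emph{soft Laplacian} and $\cR(x)=2Q(x)/\|x\|^2$ its \emph{Rayleigh quotient}.
For $p=2$ it is the linear Laplacian of a clique expansion, and $f_{e,p}\to f_e$ as $p\to\infty$.
We study the following two equations on $\cX$, where $B_t$ is a standard Brownian motion:
\begin{align}
\frac{dx_t}{dt}&=-\cL(x_t),\tag{HE}\label{eq:he}\\
dx_t&=-\cL(x_t)\,dt+\beta(x_t)x_t\,dt+\sqrt2\,dB_t,\qquad \beta(x)=\frac{n}{n+\|x\|^2}.\tag{SHE}\label{eq:she}
\end{align}
The term with $\beta$ is only a change of scale.
If $\sigma_t=\exp(-\int_0^t\beta(x_s)ds)$, then $y_t=\sigma_tx_t$ has the same sweep sets as $x_t$ and solves $dy_t=-\cL(y_t)dt+\sqrt2\sigma_t\,dB_t$.
Thus \eqref{eq:she} is the heat equation with a noise that fades out.

\begin{thm}\label{thm:main}
Let $\varepsilon\le1$ satisfy $\sqrt{\phi_G}\le\varepsilon\le2\sqrt{\phi_G}$, and take
\[
p=4,\qquad\theta_e=\max\{\varepsilon,|e|^{-1/2}\}.
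\]
Let $x_0$ be a standard Gaussian vector in $\cX$.
\begin{enumerate}
\item[(i)] If $x_t$ solves \eqref{eq:she}, $T\ge n\varepsilon^{-2}\log(2/\varepsilon)$, and $t$ is uniform in $[0,T]$, then
$\EE\,\kappa(x_t)=O(\sqrt{\phi_G})$.
\item[(ii)] Every local minimizer $x$ of $\cR$ on $\cX\setminus\{0\}$ satisfies $\kappa(x)\le65\sqrt{\phi_G}$.
\item[(iii)] If $x_t$ solves \eqref{eq:he}, then with probability at least $1/2$ we have $\kappa(x_t)=O(\sqrt{\phi_G}\log n)$ for all $t\ge1/\phi_G$.
\end{enumerate}
\end{thm}

There is no assumption on the rank, the degrees, the size of the optimal set, or the trajectory.
The guarantee survives the simplest discretization of \eqref{eq:she}, which is Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{Sweeping the Stochastic Heat Equation}\label{alg:main}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{ Hypergraph $G$, exponent $p$, conductivities $\theta_e$, step size $h$, number of steps $M$}
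\Output{ $S\subseteq V$}
Draw $t$ uniformly from $[0,Mh]$ and a standard Gaussian vector $x\in\cX$\;
\While{$t>0$}{
$s\leftarrow\min\{h,t\}$ and $t\leftarrow t-s$\;
Draw a new standard Gaussian vector $\xi\in\cX$\;
$x\leftarrow x-s\cL(x)+s\beta(x)x+\sqrt{2s}\,\xi$\;
}
\Return{\emph{a sweep set of $x$ of least conductance}}
\end{algorithm}

\begin{thm}\label{thm:discrete}
Take $\varepsilon$, $p$, and $\theta_e$ as in Theorem~\ref{thm:main}, and let $h=\varepsilon^2/(100n)$ and $M=\lceil100n^2\varepsilon^{-4}\log(2/\varepsilon)\rceil$.
Then the output of Algorithm~\ref{alg:main} has expected conductance $O(\sqrt{\phi_G})$.
Each step takes $O(\sum_e|e|)$ operations.
\end{thm}

One need not know $\phi_G$ in advance, since a few values of $\varepsilon$ can be tried (Section~\ref{sec:computation}).
Our analysis applies to every exponent, and a larger one approximates $\lambda_G$ itself.

\begin{cor}\label{cor:eigen}
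Let $k=2+\min\{r,1/\lambda_G\}$, $p=2\lceil\log_2k\rceil$, and $\theta_e=1$.
For suitable $1/h$ and $M$ polynomial in $n$ and $1/\lambda_G$, the final vector $x$ of Algorithm~\ref{alg:main} satisfies
\[
\EE\,\frac{2Q_\infty(x)}{\|x\|^2}=O(\lambda_G\log k).
\]
\end{cor}

This matches the ratio $O(\log r)$ of semidefinite programming, which is optimal as a function of $r$ under the small set expansion hypothesis~\cite{CLTZ}.
It improves on that ratio whenever $1/\lambda_G=r^{o(1)}$.

\subsection{Max--min Laplacian}

One might hope that the hypothesis of~\cite{IMTY} is a genericity condition, so that a random initial vector would make \eqref{eq:hard} succeed.
This is false, even if we allow $e^{n^{1-\alpha}}$ independent restarts for a fixed $\alpha>0$.

\begin{thm}\label{thm:trap}
There is a constant $c>0$ such that the following holds for every large $n$ divisible by $4$ and every $\eta\in[2/\sqrt n,1/10]$.
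There is a regular weighted hypergraph $G$ on $n$ vertices, with hyperedges of sizes one, two, and three, such that $\phi_G\le\eta/\log n$ and the solution of \eqref{eq:hard} from a standard Gaussian vector satisfies
\[
\Pr\big[\kappa(x_t)\ge c/\log n\text{ for all }t\ge0\big]\ge1-O(e^{-c\eta^2n}).
\]
\end{thm}

For example, with $\eta=n^{-1/4}$ the max--min equation stays at conductance $\Omega(1/\log n)$.
From the same initial distribution, and without noise, the soft equation reaches $O(n^{-1/8}\log n)$.

We leave three questions open: whether the noise is needed to remove the logarithm in Theorem~\ref{thm:main}(iii), whether the factor $n$ in the time $T$ can be removed, and whether there is an analogue for directed graphs.

\subsection{Sketch of proof}

The max--min equation fails because of an effect like dry friction.
Suppose that a hyperedge $\{a,b,u\}$ crosses a sparse cut, that $a$ and $b$ lie on different sides, and that $u$ is much colder than both.
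The whole flow into $u$ is drawn from the hotter of $a$ and $b$, however small their difference is.
The hyperedge therefore pulls the two sides together with a force that does not shrink with the gap between them.
A random vector has a gap of only about $n^{-1/2}$, and this force erases it.

The soft Laplacian has no such effect.
By the uniform smoothness of $\ell_p$, the second derivative of $Q$ in a direction $u$ is at most $2(p-1)Q(u)$ \emph{at every point}.
Let $u$ minimize $\cR$, with minimum $\mu$.
Then $u$ is a direction of instability at every eigenvector whose eigenvalue exceeds $(p-1)\mu$.

To turn instability into a time bound, we follow the law of $x_t$.
Its relative entropy with respect to the stationary law decreases at a rate called the relative Fisher information.
We show by three integrations by parts that this rate is $\Omega(\EE\,\cR(x_t))$ unless $\EE\,\cR(x_t)=O(p\mu)$.
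The initial relative entropy is $O(n\log(6/\mu))$, so the Rayleigh quotient cannot stay large for long.
We never need the process to mix.

It remains to see why softening costs nothing in conductance.
A hyperedge with $k$ vertices in $S$ may now have energy $\sqrt k$ on $\1_S$, but it also adds $k$ to $\vol(S)$.
By the Cauchy--Schwarz inequality, conductivity $\varepsilon$ on large hyperedges therefore adds only $O(\varepsilon\sqrt{\phi_G})$ to $\mu$.
In the other direction, we prove $\kappa(x)=O(\sqrt{\cR(x)}+\cR(x)/\varepsilon)$.
The two bounds meet at $\varepsilon=\sqrt{\phi_G}$.

\subsection{Related work}

The max--min diffusion is due to Louis~\cite{Louis} and Chan et al.~\cite{CLTZ}, and the closest earlier work is~\cite{IMTY}.
Later clustering methods use PageRank~\cite{TMIY,LVSLG}, discrete-time diffusion~\cite{ACDOT}, or flows~\cite{FLY}.
Their guarantees involve assumptions on the seed or the target set, or factors that grow with the hypergraph.
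Kamal and Bagchi~\cite{KB} analyze a spectral sweep against a different benchmark, the diffusion conductance.
Yoshida~\cite{YoshidaSolver} solves systems in $\cL_\infty$ in almost-linear time; these are convex problems, unlike the minimization of a Rayleigh quotient.

Semidefinite programming finds a set of conductance $O(\sqrt{\phi_G\log r})$~\cite{CLTZ,LTW}.
Louis and Makarychev~\cite{LM} normalize cuts by cardinality and obtain, also by semidefinite programming, an $O(\sqrt{\log n})$-approximation and a bound that gives Cheeger cuts in regular uniform hypergraphs.
The idea of charging a large hyperedge to its many vertices already appears there.

Laplacians defined by general norms on hyperedges are studied in~\cite{ACDOT}, and $\ell_p$ norms of pairwise differences are used to approximate $\cL_\infty$ in~\cite{FIU}.
Approximation guarantees for all local optima are known for low-rank semidefinite programs~\cite{MMMO}.
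The use of small Fisher information in place of mixing is due to Balasubramanian et al.~\cite{BCESZ}, whose theorem we apply.
Liu et al.~\cite{LMRRW} showed that such locally stationary distributions can solve optimization problems.

\subsection{Organization}

Section~\ref{sec:pre} collects basic properties of the soft Laplacian, and Section~\ref{sec:properties} treats the equation without noise.
Section~\ref{sec:main} proves Theorem~\ref{thm:main}.
Section~\ref{sec:computation} proves Theorem~\ref{thm:discrete} and Corollary~\ref{cor:eigen}.
Section~\ref{sec:trap} proves Theorem~\ref{thm:trap}.
Routine proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

Logarithms are natural unless a base is shown, and $\1_S$ is the indicator vector of $S$.
We regard $\cX$ as a Euclidean space of dimension $n-1$; densities and divergences refer to this structure.
To sample a standard Gaussian vector in $\cX$, draw independent $x(v)\sim N(0,1/d(v))$ and subtract their $d$-weighted mean.

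\subsection{Soft Laplacian for hypergraphs}

Differentiating \eqref{eq:energy} gives
\begin{equation}\label{eq:laplacian}
\cL(x)(u)=\frac1{d(u)}\sum_{e\ni u}\frac{w(e)\theta_e}{|e|}\sum_{v\in e}
\left(\frac{x(u)-x(v)}{f_{e,p}(x)}\right)^{p-2}\big(x(u)-x(v)\big),
\end{equation}
where hyperedges on which $x$ is constant contribute zero.
So heat flows between all pairs in a hyperedge, and pairs with a larger difference conduct better.
Note that $\cL(x)\in\cX$ and $\cL(sx)=s\cL(x)$ for $s\in\RR$.

\begin{lem}\label{lem:norms}
For all $e\in E$ and $x\in\RR^V$,
\[
f_e(x)\le2f_{e,p}(x),\qquad
f_{e,p}(x)^p\le f_e(x)^{p-2}f_{e,2}(x)^2,\qquad
f_{e,2}(x)^2\le\min\Big\{\sum_{v\in e}x(v)^2,\ |e|f_e(x)^2\Big\}.
\]
\end{lem}

In Sections~\ref{sec:pre}--\ref{sec:computation} we write
\[
\mu=\min_{0\ne x\in\cX}\cR(x),\qquad\Lambda=(p-1)\mu,
\]
and we fix a unit vector $u_*\in\cX$ with $\cR(u_*)=\mu$.

\begin{lem}\label{lem:basic}
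For all $x\in\cX\setminus\{0\}$ and $s\in\RR$, the following hold.
\begin{enumerate}
\item[(a)] $0<\mu\le\cR(x)\le2$.
\item[(b)] $\langle\cL(x),x\rangle=2Q(x)$ and $|\langle\cL(x),u_*\rangle|\le\sqrt{2\mu Q(x)}$.
\item[(c)] $Q(x+su_*)+Q(x-su_*)-2Q(x)\le\Lambda s^2$.
\item[(d)] $Q$ is convex and $\cL$ is $2(p-1)$-Lipschitz.
\end{enumerate}
\end{lem}

Both lemmas are proved in Appendix~\ref{app:pre}.

\section{Properties of Solutions without Noise}\label{sec:properties}

Since $\cL$ is Lipschitz, \eqref{eq:he} has a unique global solution, which never vanishes if $x_0\ne0$.
By Lemma~\ref{lem:basic}(b) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:monotone}
\frac d{dt}\log\|x_t\|=-\cR(x_t),\qquad
\frac d{dt}\cR(x_t)=-2\,\frac{\|\cL(x_t)\|^2\|x_t\|^2-\langle\cL(x_t),x_t\rangle^2}{\|x_t\|^4}\le0.
\end{equation}
Hence a direction that attracts all nearby directions is a local minimizer of $\cR$.
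All local minimizers are nearly optimal.

\begin{prop}\label{prop:local}
Every local minimizer $x$ of $\cR$ on $\cX\setminus\{0\}$ satisfies $\cR(x)\le\Lambda$.
\end{prop}
\begin{proof}
Let $H(y)=Q(y)-\frac12\cR(x)\|y\|^2$.
Then $H(x)=0$ and $H\ge0$ near $x$.
For small $s\neq0$, Lemma~\ref{lem:basic}(c) gives
\[
0\le H(x+su_*)+H(x-su_*)-2H(x)\le(\Lambda-\cR(x))s^2.\qedhere
\]
\end{proof}

A random start comes within a logarithmic factor of this bound quickly.

\begin{prop}\label{prop:random}
Let $0<T\le1/(2\Lambda)$, and let $x_t$ solve \eqref{eq:he} from a standard Gaussian vector.
With probability at least $1/2$, we have $\cR(x_t)\le\log(20\sqrt n)/T$ for all $t\ge T$.
\end{prop}
\begin{proof}
We first claim that for all $x,y\in\cX$,
\begin{equation}\label{eq:cocoercive}
\langle\cL(y)-\cL(x),u_*\rangle^2\le\Lambda\,\langle\cL(y)-\cL(x),y-x\rangle.
\end{equation}
If $Q$ is smooth, then $\cL(y)-\cL(x)=A(y-x)$, where $A$ is the average Hessian of $Q$ on the segment from $x$ to $y$.
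It is positive semidefinite and satisfies $\langle Au_*,u_*\rangle\le\Lambda$, so \eqref{eq:cocoercive} is the Cauchy--Schwarz inequality for $A$.
In general, mollify $Q$ and pass to the limit; mollification preserves convexity and Lemma~\ref{lem:basic}(c).

Let $y_t$ be the solution from $x_0+su_*$, and put $z_t=y_t-x_t$.
By \eqref{eq:cocoercive}, $(\frac d{dt}\langle z_t,u_*\rangle)^2\le-\frac\Lambda2\frac d{dt}\|z_t\|^2$.
Therefore
\[
|\langle z_T,u_*\rangle-s|\le\sqrt{\Lambda Ts^2/2}\le|s|/2.
\]
Condition on the component of $x_0$ orthogonal to $u_*$.
Then $\langle x_T,u_*\rangle$ is a function of the standard normal variable $\langle x_0,u_*\rangle$ with slope at least $1/2$.
It follows that $\Pr[\|x_T\|\le1/10]\le0.4/\sqrt{2\pi}<1/4$.
Also, $\Pr[\|x_0\|>2\sqrt n]\le1/4$ by Markov's inequality.
Outside these two events, \eqref{eq:monotone} gives
\[
T\cR(x_t)\le\int_0^T\cR(x_s)\,ds=\log\frac{\|x_0\|}{\|x_T\|}\le\log(20\sqrt n)\qquad(t\ge T).\qedhere
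\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first relate the soft Rayleigh quotient to conductance in both directions.

\begin{lem}\label{lem:upper}
If $p=4$ and $\theta_e=\max\{\varepsilon,|e|^{-1/2}\}$, then $\mu\le2\phi_G+2\varepsilon\sqrt{\phi_G}$.
\end{lem}
\begin{proof}
Let $S$ be an optimal set with $\vol(S)\le\vol(V)/2$, and let $x=\1_S-\frac{\vol(S)}{\vol(V)}\1\in\cX$.
Then $\|x\|^2\ge\vol(S)/2$.
Put $k_e=|e\cap S|$.
We have $f_{e,4}(x)^4=k_e(|e|-k_e)/|e|$, which is at most $k_e$ and vanishes unless $e\in\partial S$.
Since $\theta_e\sqrt{k_e}\le1+\varepsilon\sqrt{k_e}$ and $\sum_ew(e)k_e=\vol(S)$,
\[
2Q(x)\le\sum_{e\in\partial S}w(e)\big(1+\varepsilon\sqrt{k_e}\big)
\le w(\partial S)+\varepsilon\sqrt{w(\partial S)\vol(S)}
=\big(\phi_G+\varepsilon\sqrt{\phi_G}\big)\vol(S).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:sweep}
Let $p$ be arbitrary and $\varepsilon>0$, and suppose that $\theta_e\ge\max\{\varepsilon,1/|e|\}$ for all $e$.
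Then every nonzero $x\in\cX$ satisfies
\[
\kappa(x)\le4\sqrt{\cR(x)}+4\cR(x)/\varepsilon.
\]
\end{lem}

The proof of Lemma~\ref{lem:sweep} is a variant of the usual threshold rounding and is given in Appendix~\ref{app:main}.

We now turn to the noise, with $p$ and $\theta_e$ arbitrary.
Put
\[
N(x)=n+\|x\|^2,\qquad U(x)=Q(x)-\frac n2\log\frac{N(x)}n.
\]
Then $\nabla U(x)=\cL(x)-\beta(x)x$, so \eqref{eq:she} reads $dx_t=-\nabla U(x_t)dt+\sqrt2\,dB_t$.
The second derivative of $\frac n2\log N$ in a unit direction $y$ is
\begin{equation}\label{eq:radial}
\beta(x)\big(1-2\langle x,y\rangle^2/N(x)\big)\in[-1,1].
\end{equation}
Hence $\nabla U$ is $2p$-Lipschitz, and \eqref{eq:she} has a unique global solution.
Let $\pi$ be the probability density on $\cX$ proportional to $e^{-U}$.
The \emph{relative entropy} and the \emph{relative Fisher information} of a density $\nu$ are
\[
\mathrm{KL}(\nu)=\EE_\nu\log(\nu/\pi),\qquad I(\nu)=\EE_\nu\|\nabla\log\nu+\nabla U\|^2.
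\]
The next lemma is the heart of the proof.
It says that no distribution with a large Rayleigh quotient is nearly stationary.

\begin{lem}\label{lem:fisher}
Let $\nu$ be a smooth positive density on $\cX$ with finite second moment.
Then
\[
\EE_\nu\,\cR\le500\big(\Lambda+I(\nu)\big).
\]
\end{lem}
\begin{proof}
We may assume that $I=I(\nu)$ is finite.
Let $g=\nabla\log\nu+\nabla U$.
For every Lipschitz vector field $F$ on $\cX$, integration by parts gives
\begin{equation}\label{eq:parts}
\EE\langle F,\nabla U\rangle=\EE\dv F+\EE\langle F,g\rangle.
\end{equation}
This is justified by a cutoff argument, because $F$, $\nabla U$, and $g$ lie in $L^2(\nu)$ and $\dv F$ is bounded.
Write $a(x)=\langle x,u_*\rangle$, so that $a^2\le N$, and define
\[
b=\EE\,\beta,\qquad q=\EE\,\frac{2Q}N,\qquad c=\EE\,\frac{\beta a^2}N.
\]
We apply \eqref{eq:parts} to three fields.

\emph{The field $F=x/N$.}
Here $\dv F\le n/N=\beta$ and $\|F\|^2\le1/N\le\beta$.
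Moreover, $\langle F,\nabla U\rangle\ge2Q/N-\beta$ by Lemma~\ref{lem:basic}(b).
Hence
\begin{equation}\label{eq:first}
q\le2b+\sqrt{Ib}\le3b+I/4.
\end{equation}

\emph{The field $F=au_*/N$.}
Again $\|F\|^2\le\beta$.
Since $n\ge2$,
\[
\dv F=\frac1N-\frac{2a^2}{N^2}\ge-\frac{a^2}{N^2}\ge-\frac{\beta a^2}{2N}.
\]
By Lemma~\ref{lem:basic}(b), $\langle F,\nabla U\rangle\le\sqrt{2\mu Q/N}-\beta a^2/N$.
Thus \eqref{eq:parts} gives $\sqrt{\mu q}-c\ge-c/2-\sqrt{Ib}$, that is,
\begin{equation}\label{eq:second}
c\le2\sqrt{\mu q}+2\sqrt{Ib}.
\end{equation}

\emph{The field $F=\langle\nabla U,u_*\rangle u_*$.}
Its divergence is the second derivative of $U$ in the direction $u_*$.
By Lemma~\ref{lem:basic}(c) and \eqref{eq:radial}, it is at most $\Lambda-\beta+2\beta a^2/N$ almost everywhere.
On the other hand, \eqref{eq:parts} gives
\[
\EE\dv F=\EE\big[\langle\nabla U,u_*\rangle^2-\langle\nabla U,u_*\rangle\langle g,u_*\rangle\big]\ge-\tfrac14\EE\langle g,u_*\rangle^2\ge-I/4.
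\]
Hence
\begin{equation}\label{eq:third}
b\le\Lambda+2c+I/4.
\end{equation}

Substitute \eqref{eq:second} into \eqref{eq:third}.
Using $4\sqrt{\mu q}\le48\mu+q/12$, $4\sqrt{Ib}\le16I+b/4$, and \eqref{eq:first}, we obtain
\[
b\le\Lambda+48\mu+b/2+17I.
\]
Since $\mu\le\Lambda$, this gives $b\le98\Lambda+34I$.
Finally, $\cR=2Q/N+\beta\cR$ and $\cR\le2$, so
\[
\EE\,\cR\le q+2b\le5b+I/4\le500(\Lambda+I).\qedhere
\]
\end{proof}

The following bound on the initial relative entropy is proved in Appendix~\ref{app:main}.

\begin{lem}\label{lem:entropy}
The standard Gaussian density $\nu_0$ satisfies $\mathrm{KL}(\nu_0)\le n\log(6/\mu)$.
\end{lem}

For $h>0$, define the \emph{difference approximation} of \eqref{eq:she} by $x^h_0=x_0$ and
\[
x^h_t=x^h_{jh}-(t-jh)\nabla U(x^h_{jh})+\sqrt2\,(B_t-B_{jh})\qquad(jh\le t\le(j+1)h,\ j=0,1,\dots).
\]
We use the following result.

\begin{thm}[Balasubramanian et al.~\cite{BCESZ}]\label{thm:bcesz}
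Let $\pi\propto e^{-U}$ be a probability density on a Euclidean space of dimension $m$, and let $\nabla U$ be $L$-Lipschitz.
Let $0<h<1/(6L)$, let $T$ be a positive multiple of $h$, and let $\nu_t$ be the law of $x_t^h$.
Then
\[
\frac1T\int_0^TI(\nu_t)\,dt\le\frac{2\,\mathrm{KL}(\nu_0)}T+8L^2mh.
\]
\end{thm}

Together with the two lemmas, this bounds the Rayleigh quotient along the process.

\begin{thm}\label{thm:average}
Let $x_0$ be a standard Gaussian vector, and let $t$ be independent and uniform in $[0,T]$.
If $h<1/(12p)$ and $T$ is a multiple of $h$, then
\[
\EE\,\cR(x_t^h)\le500\left((p-1)\mu+\frac{2n\log(6/\mu)}T+32p^2nh\right).
\]
For every $T>0$, the solution $x_t$ of \eqref{eq:she} satisfies the same bound without the last term.
\end{thm}
\begin{proof}
Each $\nu_t$ is a convolution with a Gaussian and has finite second moment, so Lemma~\ref{lem:fisher} applies to it.
Average over $t$ and use Lemma~\ref{lem:entropy} and Theorem~\ref{thm:bcesz} with $L=2p$.

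For the second statement, let $h=T/M$ and $M\to\infty$.
As the drift is Lipschitz, $x_t^h\to x_t$ in probability for each $t$.
For a fixed Brownian path the map $x_0\mapsto x_t$ is injective, so $x_t\ne0$ almost surely.
Since $\cR$ is bounded and continuous away from $0$, the expectations converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:upper} gives $\mu\le6\phi_G$ and $\mu/\varepsilon\le4\sqrt{\phi_G}$.
Lemma~\ref{lem:sweep}, applied to $u_*$, gives $\phi_G\le4\sqrt\mu+4\mu/\varepsilon$.
Hence $\mu\ge\phi_G^2/64$ and $\log(6/\mu)=O(\log(2/\varepsilon))$.

For (i), Theorem~\ref{thm:average} gives $\EE\,\cR(x_t)=O(\varepsilon^2)$.
By Lemma~\ref{lem:sweep} and Jensen's inequality, $\EE\,\kappa(x_t)=O(\varepsilon)=O(\sqrt{\phi_G})$.

For (ii), Proposition~\ref{prop:local} gives $\cR(x)\le3\mu$, so $\kappa(x)\le4\sqrt{18\phi_G}+48\sqrt{\phi_G}\le65\sqrt{\phi_G}$.

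For (iii), apply Proposition~\ref{prop:random} with $T=1/(36\phi_G)$ to get $\cR(x_t)=O(\phi_G\log n)$, and then apply Lemma~\ref{lem:sweep}.
\end{proof}

\section{Computation and Error Analysis of Difference Approximation}\label{sec:computation}

We count an arithmetic operation, a root, or a random sample as one operation.
The final vector of Algorithm~\ref{alg:main} is distributed as $x_t^h$ with $t$ uniform in $[0,Mh]$.

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
We have $h<1/48$, $Mh\ge n\varepsilon^{-2}\log(2/\varepsilon)$, and $nh=O(\varepsilon^2)$.
Theorem~\ref{thm:average} gives $\EE\,\cR(x_t^h)=O(\varepsilon^2)$, and we conclude as in Theorem~\ref{thm:main}(i).

To evaluate \eqref{eq:laplacian}, compute the power sums $\sum_{v\in e}x(v)^j$ for $j\le p$.
By the binomial theorem, these give $f_{e,p}(x)$ and each sum $\sum_{v\in e}(x(u)-x(v))^{p-1}$ in $O(p)$ further operations.
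A step therefore takes $O(p\sum_e|e|)$ operations.
\end{proof}

When $\phi_G$ is unknown, run the algorithm for every power of two $\varepsilon\in[1/r,1]$ and keep the best set.
One of these values is admissible if $\phi_G\ge1/r^2$.
If $\phi_G<1/r^2$, a linear operator is enough.
Indeed, for $p=2$ and $\theta_e=1/|e|$, the vector in the proof of Lemma~\ref{lem:upper} shows $\mu\le\phi_G$.
By Lemma~\ref{lem:sweep} with $\varepsilon=1/r$, an approximate second eigenvector then has a sweep set of conductance $O(\sqrt{\phi_G}+r\phi_G)=O(\sqrt{\phi_G})$.
Adding this candidate gives a procedure whose running time is polynomial for all weights.

\begin{proof}[Proof of Corollary~\ref{cor:eigen}]
Let $y\in\cX$ be a unit vector with $2Q_\infty(y)=\lambda_G$.
By Lemma~\ref{lem:norms} and H\"older's inequality,
\begin{align*}
\mu\le\sum_ew(e)f_{e,p}(y)^2
&\le\Big(\sum_ew(e)f_e(y)^2\Big)^{1-2/p}\Big(\sum_ew(e)f_{e,2}(y)^2\Big)^{2/p}\\
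&\le\lambda_G^{1-2/p}\min\{1,r\lambda_G\}^{2/p}\le\lambda_Gk^{2/p}\le2\lambda_G.
\end{align*}
Lemma~\ref{lem:norms} also gives $Q_\infty\le4Q$, so $\mu\ge\lambda_G/4$.
Take $h=\lambda_G/(100p^2n)$ and $M=\lceil n\log(24/\lambda_G)/(h\lambda_G)\rceil$.
Theorem~\ref{thm:average} gives $\EE\,\cR(x)=O(p\lambda_G)$, and the claim follows from $Q_\infty\le4Q$.
\end{proof}

\section{Proof of Theorem~\ref{thm:trap}}\label{sec:trap}

Let $m=n/4$, $K=4000\log m$, and $\tau=10^{-3}$.
The vertex set consists of four groups $A,B,Y,Z$ of size $m$, and we put $W=Y\cup Z$.
The hyperedges are:
\begin{itemize}
\itemsep=0pt
\item all pairs inside $A$ and all pairs inside $B$, with weight $K/m$;
\item all pairs between $A$ and $Y$ and all pairs between $B$ and $Z$, with weight $1/m$;
\item all triples $\{a,b,u\}$ with $a\in A$, $b\in B$, and $u\in W$, with weight $\eta/m^2$;
\item one singleton at each vertex, weighted so that every degree equals $d=K+2$.
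\end{itemize}
Only the triples leave $A\cup Y$, so $\phi_G\le\eta/d\le\eta/\log n$.

Equation~\eqref{eq:hard} commutes with scaling and with adding constants.
We may therefore take the entries of $x_0$ to be independent standard normal variables.
By Gaussian tail bounds and the Dvoretzky--Kiefer--Wolfowitz inequality, the following hold with probability $1-O(e^{-c\eta^2n})$.
\begin{enumerate}
\itemsep=0pt
\item[(E1)] $\sum_vx_0(v)^2\le9m$.
\item[(E2)] The means of $x_0$ on $A$ and $B$ differ by at most $\tau\eta$, and so do its means on $Y$ and $Z$.
\item[(E3)] The empirical distribution functions of $x_0$ on $Y$ and on $Z$ are within $1/100$ of the normal distribution function $\Phi$.
\end{enumerate}
From now on the argument is deterministic.
Condition (E3) implies
\begin{equation}\label{eq:spread}
\min_{\zeta\in\RR}\ \avg_{u\in W}|x_0(u)-\zeta|\ge\int_{-2}^2\Big(\Phi(-|s|)-\frac1{100}\Big)ds\ge\frac12.
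\end{equation}

Rescale time by $d$.
For almost all $t$, the equation becomes $\dot x=-\sum_ew(e)o^e$.
Here the outflow vector $o^e$ is $f_e(x)$ times the difference of two probability vectors, supported on the hottest and on the coldest vertices of $e$ respectively.
Let $\bar a,\bar b,\bar y,\bar z$ be the means of $x=x_t$ on the four groups, and put
\[
\delta=\bar a-\bar b,\qquad\gamma=\bar y-\bar z,\qquad
\sigma=\avg_{a\in A}|x(a)-\bar a|+\avg_{b\in B}|x(b)-\bar b|.
\]
A hat denotes multiplication by $e^{(1+\eta)t}$.
The next lemma says that the temperatures on $W$ keep their initial pattern forever.

\begin{lem}\label{lem:frozen}
For all $t\ge0$ and $u,u'\in W$,
\[
\big|\big(\hat x_t(u)-\hat x_t(u')\big)-\big(x_0(u)-x_0(u')\big)\big|\le\eta/10.
\]
\end{lem}
\begin{proof}
\emph{Step 1: $A$ and $B$ flatten quickly.}
Let $a,a'\in A$.
The energy of the triples is convex and invariant under exchanging $a$ and $a'$.
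By the monotonicity of its subdifferential, the triples cannot increase $|x(a)-x(a')|$.
The pairs contract this difference at rate $K+1$, and the same holds in $B$.
With (E1), this gives $\hat\sigma\le12e^{-Kt/2}$.
It also shows that the range of $\hat x$ on $A$, and on $B$, has length at most
\[
\rho(t):=6\sqrt m\,e^{-Kt/2}.
\]
For $t\ge\tau$ we have $\rho(t)\le6m^{-3/2}$, so $\rho(t)$, $|\dot\rho(t)|$, and $\int_\tau^\infty\rho$ are all $o(\eta)$ as $m\to\infty$.

\emph{Step 2: motion in $W$.}
For a triple $e=\{a,b,u\}$,
\[
\big|o^e(u)-(x(u)-\bar a)\big|\le2\big(|x(a)-\bar a|+|x(b)-\bar a|\big).
\]
Indeed, if $x(u)$ lies outside the closed interval between $x(a)$ and $x(b)$, then $o^e(u)$ equals $x(u)-x(a)$ or $x(u)-x(b)$.
Otherwise, both $|o^e(u)|$ and $|x(u)-\bar a|$ are at most $|x(a)-\bar a|+|x(b)-\bar a|$.
Averaging over $a$ and $b$, we find that the derivative of $x(u)-x(u')$ is $-(1+\eta)(x(u)-x(u'))$ up to an error of at most $|\delta|+4\eta(\sigma+|\delta|)$.
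So the left side of the lemma is at most
\[
J(t):=\int_0^t\big(2|\hat\delta|+4\eta\hat\sigma\big).
\]
Let $[0,t^*)$ be the maximal interval on which $J<\eta/10$.
On it, (E2) and \eqref{eq:spread} give
\begin{equation}\label{eq:bootstrap}
|\hat\gamma|\le\eta/5,\qquad\min_\zeta\ \avg_{u\in W}|\hat x(u)-\zeta|\ge0.49.
\end{equation}

\emph{Step 3: friction closes the gap $\delta$.}
We have
\[
\dot\delta=-\delta+\gamma-F,\qquad F=2\eta\avg_{e=\{a,b,u\}}\big(o^e(a)-o^e(b)\big).
\]
The sum $\sum_vx(v)^2$ does not increase.
By (E1), the average of $f_e(x)$ over the triples is thus at most $9$, so $|F|\le36\eta$.
Therefore $|\hat\delta|\le40\tau\eta$ for $t\le\min\{\tau,t^*\}$.

Now let $\tau\le t<t^*$, and suppose that $2\rho<\hat\delta\le1/5$.
Then every vertex of $A$ is strictly hotter than every vertex of $B$.
In each triple, $o^e(a)\ge0\ge o^e(b)$, and either $a$ is the unique hottest vertex or $b$ is the unique coldest.
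Hence $o^e(a)-o^e(b)\ge f_e(x)\ge|x(u)-x(a)|$.
By \eqref{eq:bootstrap}, $\hat F\ge0.98\eta$, and so
\[
\frac{d\hat\delta}{dt}=\eta\hat\delta+\hat\gamma-\hat F\le-\eta/2.
\]
The case of negative $\hat\delta$ is symmetric.
Thus $\max\{|\hat\delta|-2\rho,0\}$ is at most $40\tau\eta$ at time $\tau$, and afterwards it decreases at rate at least $\eta/4$ whenever it is positive.
In particular, $|\hat\delta|$ never reaches $1/5$.
For all $t<t^*$ we obtain
\[
\int_0^t|\hat\delta|\le40\tau^2\eta+\frac{2(40\tau\eta)^2}\eta+2\int_\tau^\infty\rho=3240\tau^2\eta+o(\eta).
\]
It follows that $J(t)\le6480\tau^2\eta+96\eta/K+o(\eta)<\eta/20$ for large $m$.
Since $J$ is continuous, $t^*=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Let $S$ be a sweep set of $x_t$, and let $s_A,s_B,s_Y,s_Z$ be the fractions of the four groups that it contains.
Passing to the complement, we may assume that their sum $\Sigma$ is at most $2$.
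By Lemma~\ref{lem:frozen}, $S\cap W$ lies between two threshold sets of $x_0$ whose thresholds differ by $1/100$.
By (E3), $|s_Y-s_Z|\le0.03$.

The pairs of weight $1/m$ contribute $m(c_1+c_2)$ to $w(\partial S)$, where
\[
c_1=s_A(1-s_Y)+(1-s_A)s_Y,\qquad c_2=s_B(1-s_Z)+(1-s_B)s_Z.
\]
We claim that $c_1+c_2\ge\Sigma/8$.
This is clear if $c_1+c_2\ge1/4$, so assume otherwise.
Since $c_1\ge\min\{s_Y,1-s_Y\}$ and $c_2\ge\min\{s_Z,1-s_Z\}$, the numbers $s_Y$ and $s_Z$ are both below $1/4$ or both above $3/4$.
In the second case, $c_1\ge|s_A-s_Y|$ and $c_2\ge|s_B-s_Z|$ give $s_A,s_B>1/2$, which contradicts $\Sigma\le2$.
In the first case, $c_1\ge s_A/2+s_Y$ and $c_2\ge s_B/2+s_Z$, which proves the claim.

Since $\vol(S)=dm\Sigma$, we conclude that $\phi_G(S)\ge1/(8d)=\Omega(1/\log n)$.
\end{proof}

\appendix

\section{Proofs of Section~\ref{sec:pre}}\label{app:pre}

\subsection{Proof of Lemma~\ref{lem:norms}}
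\begin{proof}
We may assume that $f=f_e(x)>0$.
Fix a hottest and a coldest vertex of $e$.
This pair contributes $f^p\ge2(f/2)^p$ to the sum in \eqref{eq:energy}.
Every other vertex differs from one of the two by at least $f/2$.
The sum is thus at least $|e|(f/2)^p$, which is the first inequality.
The second follows from $|x(u)-x(v)|\le f$.
The third follows from the identity $f_{e,2}(x)^2=\min_{\zeta\in\RR}\sum_{v\in e}(x(v)-\zeta)^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
Each $f_{e,p}$ is the $\ell_p$ norm of a linear image of $x$, and $G$ is connected.
Hence $\sqrt{2Q}$ is a norm on $\cX$, the function $Q$ is convex and continuously differentiable, and $\mu>0$.
Both $f_e(x)^2$ and $f_{e,2}(x)^2$ are at most $2\sum_{v\in e}x(v)^2$.
By Lemma~\ref{lem:norms}, so is $f_{e,p}(x)^2$, and summing over $e$ proves (a).

The identity in (b) is Euler's formula for a homogeneous function.
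The inequality holds because the derivative of the norm $\sqrt{2Q}$ in the direction $\pm u_*$ is at most $\sqrt{2Q(u_*)}=\sqrt\mu$.

For $p\ge2$, the $\ell_p$ norm satisfies $\|a+b\|_p^2+\|a-b\|_p^2\le2\|a\|_p^2+2(p-1)\|b\|_p^2$~\cite{BCL}.
Applying this to each hyperedge gives
\[
Q(x+y)+Q(x-y)-2Q(x)\le2(p-1)Q(y)\le2(p-1)\|y\|^2\qquad(x,y\in\cX).
\]
The first inequality with $y=su_*$ is (c).
The second says that $(p-1)\|x\|^2-Q(x)$ is convex.
Since $Q$ is convex as well, its gradient is $2(p-1)$-Lipschitz, which is (d).
\end{proof}

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:sweep}}
\begin{proof}
Let $\zeta$ be a $d$-weighted median of $x$, and let $y_+$ and $y_-$ be the positive and negative parts of $x-\zeta\1$.
Each has support of volume at most $\vol(V)/2$.
We have $\|y_+\|^2+\|y_-\|^2\ge\|x\|^2$ and $f_e(y_+)+f_e(y_-)=f_e(x)\le2f_{e,p}(x)$.
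So some nonzero $y\in\{y_+,y_-\}$ satisfies
\begin{equation}\label{eq:half}
\sum_ew(e)\theta_ef_e(y)^2\le4\cR(x)\|y\|^2.
\end{equation}
For $s>0$, let $S_s=\{v\mid y(v)^2\ge s\}$, which is empty or a sweep set of $x$.
Put $m_e=\min_{v\in e}y(v)$.
Then
\[
\int_0^\infty\vol(S_s)\,ds=\|y\|^2,\qquad
\int_0^\infty w(\partial S_s)\,ds=\sum_ew(e)\big(f_e(y)^2+2m_ef_e(y)\big).
\]
Since $\theta_e\ge\varepsilon$, \eqref{eq:half} gives $\sum_ew(e)f_e(y)^2\le4\cR(x)\|y\|^2/\varepsilon$.
Since $\theta_e\ge1/|e|$, we have $m_e^2/\theta_e\le\sum_{v\in e}y(v)^2$, and therefore
\[
\sum_ew(e)m_ef_e(y)\le\Big(\sum_ew(e)\frac{m_e^2}{\theta_e}\Big)^{1/2}\Big(\sum_ew(e)\theta_ef_e(y)^2\Big)^{1/2}\le2\sqrt{\cR(x)}\,\|y\|^2.
\]
Some nonempty $S_s$ has conductance at most the ratio of the two integrals, which proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy}}
\begin{proof}
For $s\ge0$ and $0<\alpha\le1$, we have $\log(1+s)\le\alpha s+\log(1/\alpha)$.
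Taking $\alpha=\mu/2$ and using $Q(x)\ge\frac\mu2\|x\|^2$ gives
\[
U(x)\ge\frac\mu4\|x\|^2-\frac n2\log\frac2\mu.
\]
Let $C=\int_\cX e^{-\|x\|^2/2}dx$.
Then
\[
\int_\cX e^{-U}\le(2/\mu)^{n/2}(2/\mu)^{(n-1)/2}\,C\le(2/\mu)^nC.
\]
Since $\nu_0\le1/C$ and $U(x)\le Q(x)\le\|x\|^2$, we conclude that
\[
\mathrm{KL}(\nu_0)\le\EE_{\nu_0}\|x\|^2+n\log(2/\mu)\le n\log(6/\mu).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alon}
N.~Alon.
\newblock Eigenvalues and expanders.
\newblock {\em Combinatorica}, 6(2):83--96, 1986.

\bibitem{AM}
N.~Alon and V.~D. Milman.
\newblock $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators.
\newblock {\em Journal of Combinatorial Theory, Series B}, 38(1):73--88, 1985.

\bibitem{ACDOT}
K.~Ameranis, A.~Chen, A.~DePavia, L.~Orecchia, and E.~Tani.
\newblock Hypergraph diffusions and resolvents for norm-based hypergraph Laplacians.
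\newblock arXiv:2307.11042, 2023.

\bibitem{BCESZ}
K.~Balasubramanian, S.~Chewi, M.~A. Erdogdu, A.~Salim, and S.~Zhang.
\newblock Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo.
\newblock In {\em Conference on Learning Theory (COLT)}, 2022.

\bibitem{BCL}
K.~Ball, E.~A. Carlen, and E.~H. Lieb.
\newblock Sharp uniform convexity and smoothness inequalities for trace norms.
\newblock {\em Inventiones Mathematicae}, 115:463--482, 1994.

\bibitem{CLTZ}
T.-H.~H. Chan, A.~Louis, Z.~G. Tang, and C.~Zhang.
\newblock Spectral properties of hypergraph Laplacian and approximation algorithms.
\newblock {\em Journal of the ACM}, 65(3):15, 2018.

\bibitem{Chung}
F.~Chung.
\newblock The heat kernel as the pagerank of a graph.
\newblock {\em Proceedings of the National Academy of Sciences}, 104(50):19735--19740, 2007.

\bibitem{FLY}
K.~Fountoulakis, P.~Li, and S.~Yang.
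\newblock Local hyper-flow diffusion.
\newblock arXiv:2102.07945, 2021.

\bibitem{FIU}
T.~Fukao, M.~Ikeda, and S.~Uchida.
\newblock Optimal control problem of evolution equation governed by hypergraph Laplacian.
\newblock Preprint, 2024.

\bibitem{IMTY}
M.~Ikeda, A.~Miyauchi, Y.~Takai, and Y.~Yoshida.
\newblock Finding Cheeger cuts in hypergraphs via heat equation.
\newblock arXiv:1809.04396, 2018.

\bibitem{KB}
R.~Kamal and A.~Bagchi.
\newblock A Cheeger inequality for hypergraphs and its applications.
\newblock arXiv:2609.16286, 2026.

\bibitem{LTW}
L.~C. Lau, K.~C. Tung, and R.~Wang.
\newblock Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues.
\newblock In {\em ACM Symposium on Theory of Computing (STOC)}, 2023.

\bibitem{LMRRW}
K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman, and D.~X. Wu.
\newblock Locally stationary distributions: a framework for analyzing slow-mixing Markov chains.
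\newblock In {\em IEEE Symposium on Foundations of Computer Science (FOCS)}, 2024.

\bibitem{LVSLG}
M.~Liu, N.~Veldt, H.~Song, P.~Li, and D.~F. Gleich.
\newblock Strongly local hypergraph diffusions for clustering and semi-supervised learning.
\newblock In {\em The Web Conference (WWW)}, 2021.

\bibitem{Louis}
A.~Louis.
\newblock Hypergraph Markov operators, eigenvalues and approximation algorithms.
\newblock In {\em ACM Symposium on Theory of Computing (STOC)}, 2015.

\bibitem{LM}
A.~Louis and Y.~Makarychev.
\newblock Approximation algorithms for hypergraph small-set expansion and small-set vertex expansion.
\newblock {\em Theory of Computing}, 12, 2016.

\bibitem{MMMO}
S.~Mei, T.~Misiakiewicz, A.~Montanari, and R.~I. Oliveira.
\newblock Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality.
\newblock In {\em Conference on Learning Theory (COLT)}, 2017.

\bibitem{RST}
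P.~Raghavendra, D.~Steurer, and M.~Tulsiani.
\newblock Reductions between expansion problems.
\newblock In {\em IEEE Conference on Computational Complexity (CCC)}, pages 64--73, 2012.

\bibitem{TMIY}
Y.~Takai, A.~Miyauchi, M.~Ikeda, and Y.~Yoshida.
\newblock Hypergraph clustering based on PageRank.
\newblock In {\em ACM SIGKDD Conference on Knowledge Discovery and Data Mining (KDD)}, 2020.

\bibitem{Yoshida}
Y.~Yoshida.
\newblock Cheeger inequalities for submodular transformations.
\newblock In {\em ACM-SIAM Symposium on Discrete Algorithms (SODA)}, pages 2582--2601, 2019.

\bibitem{YoshidaSolver}
Y.~Yoshida.
\newblock Solving hypergraph Laplacian systems in almost-linear time.
\newblock arXiv:2604.27651, 2026.

\end{thebibliography}
\end{document}
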